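# The Exact Speedup for Optimal Service Degradation in Dual-Criticality Systems without Execution-Time Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible mixed-criticality schedulers reduce low-criticality service step by step as high-criticality jobs overrun. Their guarantees do not relate the service given up to the service that had to be given up. We call a scheduler *ideal* if, on every run whose high-criticality work is feasible on $m$ unit-speed processors, it meets all high-criticality deadlines and executes at least as much low-criticality work as any clairvoyant schedule that meets them on those processors. Partially executed jobs count. For two criticality levels and global preemptive scheduling with processor sharing, we determine the exact speed at which a deterministic online scheduler with no execution-time estimates can be ideal. It is the golden ratio for $m=1$. For $m\ge2$ it is $1+(\mu+\sqrt{\mu^2+4\mu})/2$ with $\mu=1-1/m$, which equals $2$ for $m=2$ and increases to $(3+\sqrt5)/2$. The upper bound allows arbitrary release times, arbitrary deadlines and DAG jobs. The lower bound needs only sequential jobs. On one processor we also determine the best fraction of the optimal service that can be guaranteed at each speed $s\ge1$.

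## 1 Introduction

A mixed-criticality (MC) system runs functions of different importance on shared processors. In Vestal's model [1], a high-criticality (HI) task has an optimistic and a pessimistic estimate of its worst-case execution time (WCET). Classic schedulers discard all low-criticality (LO) work once an optimistic estimate is exceeded. The flexible MC (FMC) model of Chen et al. [2] responds more gradually: each HI task changes mode separately, and each change lowers the LO budgets by a computed amount. Two gaps remain.

- First, the reduction is computed from the pessimistic estimates. A few small overruns can remove all LO service from a run in which every job could have been completed.
- Second, the guarantee is tied to the setting. It needs two estimates per HI task, implicit deadlines and one processor, and service is restored only when the processor idles.

The question behind graceful degradation is whether an online scheduler can give up *only as much service as the actual execution times force it to*. In this paper, we answer this question for two criticality levels. As in FMC, service is the amount of LO work executed, including work on unfinished jobs. We compare a scheduler on $m$ processors of speed $s$ with the best clairvoyant unit-speed schedule of the same run. A scheduler that always meets the HI deadlines and never delivers less service than that schedule is *ideal*.

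We find the least speed at which a deterministic scheduler without execution-time estimates can be ideal, for every $m$ and every bound $U\le1$ on the HI load. Table 1 gives the values for $U=1$, where the only assumption is that the HI work alone is feasible.

**Table 1.** Necessary and sufficient speed for $U=1$, with processor sharing (rounded).

| $m$ | 1 | 2 | 3 | 4 | 8 | 16 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Speed | 1.618 | 2 | 2.215 | 2.319 | 2.470 | 2.544 | 2.618 |

Each speed in the table is already necessary for the classic all-or-nothing guarantee, under which an overloaded run may lose all its LO work. For $m=1$ this is known [3], and for $m\ge2$ we prove it. Thus, without estimates, optimal degradation costs no more speed than dropping everything.

Our algorithm is EDF with two additions. It caps the total rate of LO execution, and it abandons LO work only when the work already executed shows that an interval is saturated. It has no modes and needs no recovery protocol. The matching multiprocessor lower bound uses nested batches of LO jobs, each of which may conceal one long job.

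## 2 Related Work

**Speedup bounds for MC scheduling.** For a known set of dual-criticality jobs on one processor, Baruah et al. [3] showed that the OCBP algorithm has the golden ratio as its speedup factor and that this is optimal. Li and Baruah [4] extended OCBP to sporadic tasks. For implicit deadlines, the factor is $4/3$ on one processor, by EDF-VD [5], and on several processors [6]. Parallel tasks are treated in [7]. These algorithms use WCET estimates and promise no LO service after an overrun.

**Degraded service.** Liu et al. [8] guarantee reduced LO budgets that are fixed offline. FMC [2] and MC-ADAPT [9] adapt the reduction to the tasks that overrun. Hu et al. [10] and Gu and Easwaran [11] delay the mode switch by pooling budgets. The latter dispense with per-task optimistic estimates, and switch no earlier than any fixed division of the same total budget. None of these guarantees compares the delivered service with the optimum of the run that occurs.

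**Online scheduling under overload.** Shih and Liu [12] schedule mandatory and optional work online when execution times are known on arrival. Lam and To [13] and Chrobak et al. [14] ask what speed lets an online algorithm match the offline profit, again with known execution times and with no jobs that must be completed. Global EDF meets all deadlines of a feasible instance at speed $2-1/m$, for sequential jobs [15] and for DAG jobs [16].

In contrast, we require hard HI guarantees and optimal LO service together, with unknown execution times. We borrow several ideas. Lemmas 1 and 2 adapt the EDF analysis of [15], [16]. Hiding a long job among short ones is a standard device [17]. Our uniprocessor lower bound adapts the two-job instance of [3]. Section 7 shares with EDF-VD the idea of scheduling by modified deadlines. All proofs are given in full.

## 3 System Model and Main Results

### 3.1 Workload and platform

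**Jobs.** A *run* is a finite set of jobs. A job $J$ has a release time $r_J$, a deadline $d_J>r_J$ and a finite directed acyclic graph (DAG) of *nodes*. A node $v$ has an execution requirement $c_v>0$ and a criticality, HI or LO. It inherits the *window* $[r_v,d_v]$ of its job. All predecessors of a HI node are HI. A job with one node is *sequential*.

**Schedules.** A node is *ready* at $t\in[r_v,d_v]$ if it is unfinished and its predecessors are finished. A schedule on $m$ processors of speed $s$ gives each ready node a rate in $[0,s]$, with total rate at most $ms$. A rate strictly between $0$ and $s$ is called *processor sharing*.

A set of nodes is *feasible at speed $\alpha$* if some schedule on $m$ processors of speed $\alpha$ finishes all of them. A run has *HI load at most $U$* if its HI nodes are feasible at speed $U$. Throughout, $0<U\le1\le s$.

**Schedulers.** A *scheduler* is deterministic and online. It knows $m$, $s$ and $U$. It learns the job, window, criticality and predecessors of a node when the node becomes ready. It learns $c_v$ only when $v$ finishes.

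This model contains the FMC workloads. A LO job with a mandatory service level is a HI node followed by a LO node. In the notation of [2], one may take $U=u_{HI}^{HI}+u_{LO}^{man}$.

### 3.2 The service guarantee

Let $\mathrm{OPT}$ be the largest amount of LO work executed by a unit-speed schedule of the run that finishes all HI nodes.

**Definition 1.** Let $0<\rho\le1$. A scheduler is *$\rho$-graceful* if, on every run with HI load at most $U$, it finishes all HI nodes and executes at least $\rho\cdot\mathrm{OPT}$ units of LO work. It is *ideal* if it is $1$-graceful.

In particular, an ideal scheduler finishes every job of such a run whenever the whole run is feasible at unit speed.

### 3.3 Main results

Put $\mu=1-1/m$ and $\sigma(1,U)=(U+\sqrt{U^2+4})/2$. For $m\ge2$, let $\sigma(m,U)$ be the least $s\ge1+\mu$ with

$$
(s-1)\bigl(s-(1+\mu)U\bigr)\ge\mu. \tag{1}
$$

Thus $\sigma(m,1)=1+(\mu+\sqrt{\mu^2+4\mu})/2$ for $m\ge2$.

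**Theorem 1.** An ideal scheduler on $m$ processors of speed $s$ exists if and only if $s\ge\sigma(m,U)$. Necessity holds even if all jobs are sequential.

**Theorem 2.** For $m=1$, a $\rho$-graceful scheduler exists if and only if

$$
\rho\le\frac{(s-U)(s+1)}{s+1-U}.
$$

With no extra speed, the best fraction is therefore $2(1-U)/(2-U)$.

The last theorem removes processor sharing. Its first part also takes the LO load into account.

**Theorem 3.**

(a) Let $m=1$, and consider only runs of sequential jobs whose LO jobs are feasible at speed $V$, where $0<V\le\infty$. A scheduler that is ideal on these runs exists if and only if

$$
U+\frac{\min\{V,1\}}{s}\le s. \tag{2}
$$

It can be chosen to give each job one fixed priority.

(b) For $m\ge2$ and $s=\sigma(m,U)+1/m$, there is an ideal scheduler without processor sharing that makes at most $N$ preemptions on a run with $N$ nodes.

## 4 The Capped EDF Scheduling Algorithm

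The algorithm, called CEDF, has two parameters: a cap $\Lambda\in(0,ms]$ and the target fraction $\rho$. For Theorem 1, $\rho=1$.

At some point in its window, a job may be *cut*. From that instant on, its LO nodes are not executed. A node is *active* if it is ready and is not a LO node of a job that has been cut. A *level-$b$ node* is a node with deadline at most $b$.

**Bookkeeping.** For a ready or finished node $v$, let $q_v(t)$ be the work executed on $v$ by time $t$, plus the final $q$-value of the predecessor that finished last, if there is one. Ties are broken arbitrarily. An instant $a$ is *$b$-clean* if every level-$b$ node active at $a$ satisfies $q_v(a)\ge a-r_v$.

Let $W_b(a,t)$ be the *weighted work* executed on level-$b$ nodes during $[a,t]$, where HI work has weight $1$ and LO work has weight $1/\rho$.

**Definition 2.** A pair $(a,b)$ with $a<b$ is a *certificate at time $t\ge a$* if $a$ is the release time of some job, $a$ is $b$-clean, and

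$$
W_b(a,t)\ge m(b-a).
$$

**Run-time rules.**

- *Allocation.* List the active nodes by deadline, breaking ties in a fixed order. Going down the list, give each node the largest rate that keeps its own rate at most $s$, the total rate at most $ms$, and the total LO rate at most $\Lambda$.
- *Cutting.* Cut job $J$ at the first $t\in[r_J,d_J]$ at which there is a certificate $(a,b)$ with $b\ge d_J$.

A certificate at time $t$ has $a<t$, so cutting depends only on the past. In the cutting rule, $b$ can be lowered to the largest deadline at most $b$ among the released jobs. Hence a run with $n$ jobs has at most $n^2$ relevant pairs, and the first cutting time is well defined. Rates change only at releases, deadlines, completions and cuts, so the algorithm needs polynomially many arithmetic operations.

### 4.1 Motivational example

The example system of [2] has four HI tasks with period 40 and estimates 3 and 8. Its two LO tasks have requirements 30 and 75 and periods 200 and 300. Suppose each task releases one job at time 0 and each HI job needs 4 units. This run is feasible even at speed $1/2$.

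At unit speed, the algorithm of [2] observes four overruns and discards all 105 units of LO work. At speed $1.15$, with uniform tuning, it still discards $5/24$ of that work. Here $U=0.8$ and $V=0.4$, so (2) holds at speed $1.15$. At that speed, the scheduler of Theorem 3(a) loses nothing on this run and matches $\mathrm{OPT}$ on every other run of the system.

## 5 Schedulability and Service Condition

The following theorem gives the upper bounds in Theorems 1, 2 and 3(b).

**Theorem 4.** Let $\gamma=\min\{ms,\Lambda/\rho\}$. CEDF is $\rho$-graceful if

$$
\gamma\ge m,\qquad \gamma\Bigl(1-\frac1s\Bigr)\ge m-1, \tag{3}
$$

$$
\bigl(ms-(2m-1)U\bigr)\Bigl(\frac{ms}{\Lambda}+\frac1\rho-1\Bigr)\ge m. \tag{4}
$$

We assume (3) and (4) throughout Sections 5.2–5.4.

### 5.1 Challenges

The cap must satisfy two opposing demands. Any short-looking LO node may turn out to be long, so LO work must be served quickly. This is condition (3). HI work must also advance fast enough to expose an overload before LO work has consumed the spare capacity. This is condition (4).

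A further difficulty is that saturated intervals can overlap, so the same executed work might be used to justify several cuts. Cleanness lets us select certificates whose work was executed at disjoint times.

### 5.2 Concepts and notation

We view node $v$ as a segment of length $c_v$, executed from left to right. This identifies the same piece of work in different schedules.

A *class* $\mathcal C$ is either the set of all level-$b$ nodes or the set of all HI level-$b$ nodes, for some $b$. For $\alpha>0$, an instant $a$ is *$(\mathcal C,\alpha)$-clean* if every node of $\mathcal C$ active at $a$ has $q_v(a)\ge\alpha(a-r_v)$. An instant is *$\mathcal C$-free* if every active node of $\mathcal C$ runs at rate $s$.

**Lemma 1.** Let $a$ be $(\mathcal C,\alpha)$-clean, and let $v\in\mathcal C$ have $d_v\ge a$. Suppose that $v$ is HI or that its job is not cut at or before $a$. Then no speed-$\alpha$ schedule executes before $a$ any part of $v$ that CEDF has not executed by $a$.

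**Proof.** We may assume that $r_v<a$ and that $v$ is unfinished at $a$. Some node $v'$, equal to $v$ or an ancestor of it, is ready at $a$. Since ancestors of HI nodes are HI, $v'$ belongs to $\mathcal C$ and is active.

The work counted by $q_{v'}(a)$ lies on one chain and precedes the remaining part of $v$. At speed $\alpha$, it takes at least $q_{v'}(a)/\alpha\ge a-r_v$ time units. ∎

**Lemma 2.** For every $t$ there is a $(\mathcal C,\alpha)$-clean instant $a\le t$, equal to $t$ or to a release time, such that:

1. some node of $\mathcal C$ is active at each instant of $[a,t)$;
2. the $\mathcal C$-free instants of $[a,t)$ have total length at most $\alpha(t-a)/s$.

**Proof.** If $t$ is clean, take $a=t$. Otherwise some $v\in\mathcal C$ is active at $t$ with $q_v(t)<\alpha(t-r_v)$, and so $r_v<t$.

The chain counted by $q_v(t)$ lies in $\mathcal C$. Its first node is ready at $r_v$, and each later node becomes ready when the previous one finishes. If it contains a LO node, then $v$ is LO, and the job has not been cut. Thus one chain node is active at each instant of $[r_v,t)$.

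That node runs at rate $s$ at every free instant. The free time in $[r_v,t)$ is therefore at most $q_v(t)/s<\alpha(t-r_v)/s$, and both properties hold on $[r_v,t)$.

Repeat the argument from $r_v$ and concatenate the intervals. The process stops because there are finitely many release times. ∎

**Lemma 3.** For all $t$ and $b$ there is a $b$-clean instant $a\le t$, equal to $t$ or to a release time, with $W_b(a,t)\ge m(t-a)$.

**Proof.** Apply Lemma 2 to the class of all level-$b$ nodes with $\alpha=1$. Assume $a<t$, since the other case is trivial.

At a free instant of $[a,t)$, the weighted work grows at rate at least $s$. At any other instant, some active level-$b$ node receives less than $s$. Then level-$b$ nodes have exhausted the total capacity or the LO cap, so the weighted work grows at rate at least $\gamma$.

If $f\in[0,1/s]$ is the fraction of free time, the average rate is at least $sf+\gamma(1-f)$. By (3), this linear function is at least $m$ at both $f=0$ and $f=1/s$. ∎

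### 5.3 Bound for low-criticality work

**Lemma 4.** The total weighted work of CEDF is at least the total work of any unit-speed schedule $S$.

**Proof.** First consider a job that is never cut, and let $d$ be its deadline. The instant $d$ is $d$-clean. Otherwise Lemma 3, with $t=b=d$, would give a certificate $(a,d)$ at time $d$, and the job would be cut. By Lemma 1, $S$ cannot execute any part of this job that CEDF leaves undone.

Now consider the cut jobs. For each such $J$, let $t_J$ be its cutting time, and fix a certificate $(a_J,b_J)$ at that time with $b_J\ge d_J$. We select certificates in rounds. In round $i$:

- choose a remaining cut job $J$ with the largest $b_J$;
- put $(a_i,t_i,b_i)=(a_J,t_J,b_J)$;
- remove all remaining jobs whose cutting time exceeds $a_i$.

The chosen job is removed, since $a_J<t_J$. Moreover $t_{i+1}\le a_i$, so the intervals $(a_i,t_i)$ are pairwise disjoint.

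Let $Q_i$ be the work of level-$b_i$ nodes that no unit-speed schedule can execute before $a_i$, and let $Q=\bigcup_iQ_i$. The schedule $S$ can execute $Q_i$ only during $[a_i,b_i]$. Hence it executes at most $\sum_i m(b_i-a_i)$ units of $Q$.

By Lemma 1, all the work counted by $W_{b_i}(a_i,t_i)$ belongs to $Q_i$. These amounts are executed at disjoint times, so the weighted work of CEDF within $Q$ is at least

$$
\sum_iW_{b_i}(a_i,t_i)\ge\sum_i m(b_i-a_i).
$$

A job $J$ removed in round $i$ satisfies $a_i<t_J\le d_J\le b_J\le b_i$. By Lemma 1, all the work of $J$ that CEDF leaves undone belongs to $Q_i$. Consequently, outside $Q$, CEDF executes everything that $S$ executes. Adding the comparisons inside and outside $Q$ proves the lemma. ∎

### 5.4 Bound for high-criticality work

**Lemma 5.** If the HI load is at most $U$, then CEDF finishes all HI nodes.

**Proof.** Suppose a HI node $v$ is unfinished at its deadline $d$. Let $\mathcal C$ be the class of HI level-$d$ nodes, and let $S_H$ be a speed-$U$ schedule that finishes all HI nodes.

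The instant $d$ is not $(\mathcal C,U)$-clean, for otherwise Lemma 1 would prevent $S_H$ from finishing $v$. Lemma 2 therefore gives a $(\mathcal C,U)$-clean release time $t_1<d$. Put $\Delta=d-t_1$.

Let $h$ be the work that CEDF executes on $\mathcal C$ during $[t_1,d]$. By Lemma 1, $S_H$ executes this work and the remainder of $v$ within $[t_1,d]$. Hence $h<mU\Delta$.

Call an instant *full* if the level-$d$ nodes of both criticalities together receive rate $ms$. Let $\ell$ be the level-$d$ LO work executed at full instants of $[t_1,d]$. We bound $\ell$ from both sides.

*Lower bound.* An instant that is not full is $\mathcal C$-free, because the cap does not apply to HI nodes. By Lemma 2, such instants have total length $F\le U\Delta/s$ in $[t_1,d)$, and at each of them some node of $\mathcal C$ runs at rate $s$. Thus

$$
h+\ell\ge ms(\Delta-F)+sF\ge\bigl(ms-(m-1)U\bigr)\Delta,
$$

and so

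$$
\ell>\bigl(ms-(2m-1)U\bigr)\Delta. \tag{5}
$$

*Upper bound.* Since $t_1$ is a release time, Lemma 3 gives a $d$-clean release time $a\le t_1$ with $W_d(a,t_1)\ge m(t_1-a)$.

Let $t^*$ be the first instant of $[t_1,d]$ with $W_d(t_1,t^*)=m\Delta$, or let $t^*=d$ if there is none. In the first case, $(a,d)$ is a certificate from $t^*$ on. In both cases, $W_d(t_1,t^*)\le m\Delta$, and no level-$d$ LO work is executed after $t^*$.

Consider a full instant at which the level-$d$ LO nodes receive rate $y\le\Lambda$. The weighted work then grows at rate

$$
ms+\Bigl(\frac1\rho-1\Bigr)y\ \ge\ \Bigl(\frac{ms}{\Lambda}+\frac1\rho-1\Bigr)y.
$$

Integrating over the full instants of $[t_1,t^*]$ gives

$$
\Bigl(\frac{ms}{\Lambda}+\frac1\rho-1\Bigr)\ell\le m\Delta. \tag{6}
$$

Inequalities (5) and (6) contradict (4). ∎

### 5.5 Putting it all together

**Proof of Theorem 4.** Let $H$ be the total HI requirement of the run, and let $L$ be the LO work of CEDF. By Lemma 5, CEDF finishes all HI nodes. Lemma 4 then gives $H+L/\rho\ge H+\mathrm{OPT}$. ∎

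**Sufficiency in Theorems 1 and 2.** For $m=1$, take $\Lambda=\rho$. Then $\gamma=1$, so (3) holds. Condition (4) becomes $(s-U)(s+1-\rho)\ge\rho$, which is the condition of Theorem 2. For $\rho=1$, it reads $s\ge\sigma(1,U)$.

For $m\ge2$, it suffices to treat $s=\sigma(m,U)$, since faster processors can use the same rates. Take

$$
\rho=1,\qquad \Lambda=\frac{s(m-1)}{s-1}.
$$

Since $s\ge1+\mu$, we have $\Lambda\le ms$ and $\gamma=\Lambda$. The second inequality of (3) holds with equality. The first is equivalent to $s\le m$, which holds because $\sigma(2,U)\le2$ and $\sigma(m,U)<3$. Finally, (4) reduces to (1). ∎

**Corollary 1.** Consider a dual-criticality sporadic task system, sequential or DAG, with arbitrary deadlines. Suppose that, on $m$ unit-speed processors, every run within the optimistic estimates is feasible and the HI part of every run is feasible. At speed $\sigma(m,1)<2.619$, CEDF meets all HI deadlines, and it meets all deadlines in runs within the optimistic estimates. It uses none of the estimates.

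**Proof.** For finite runs, this follows because CEDF is ideal. For an infinite sequence of jobs, apply the same fact to the jobs released before an alleged deadline miss. ∎

## 6 Optimality of the Speed

We repeatedly use the following observation. Fix a run and a time $t$. We may cancel releases at or after $t$, and change the requirement of any job unfinished at $t$ to any value above the work it has received. The scheduler behaves identically before $t$ on the modified run.

All jobs in this section are sequential.

### 6.1 One processor

**Lemma 6.** Let $m=1$ and $0<V\le1$. If a scheduler is $\rho$-graceful on the runs whose LO jobs are feasible at speed $V$, then

$$
\frac{\rho V}{s+V(1-\rho)}\le s-U.
$$

**Proof.** We may assume $\rho<1$, since the case $\rho=1$ follows by a limit. Put $w=1/(s+V(1-\rho))\le1$. Release a HI job with window $[0,1]$ and requirement $U$, and a LO job with window $[0,w]$ and requirement $Vw$.

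Let $h$ and $\ell$ be the work that these jobs receive by time $w$. Then $h+\ell\le sw$. Since the HI job must finish, $\ell\le s-U$.

If the HI requirement is $c$, then $\mathrm{OPT}=\min\{Vw,1-c\}$. Either $h=U$, or we may let $c$ decrease to $h$ without changing $\ell$. Hence

$$
\ell\ge\rho\min\{Vw,1-h\}.
$$

We also have $1-h\ge1-sw+\ell=(1-\rho)Vw+\ell$. Whichever term attains the minimum, it follows that $\ell\ge\rho Vw$. Thus $\rho Vw\le s-U$. ∎

With $V=1$, the lemma proves necessity in Theorem 2, and in Theorem 1 for $m=1$. With $\rho=1$ and $\min\{V,1\}$ in place of $V$, it proves necessity in Theorem 3(a).

The instance comes from two implicit-deadline sporadic tasks, and only the actual HI requirement is hidden. On one processor, knowing the periods and WCETs therefore does not improve these bounds.

### 6.2 Several processors

The next theorem proves necessity in Theorem 1 for $m\ge2$. It demands no LO service at all on infeasible runs.

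**Theorem 5.** Let $m\ge2$. Suppose that a scheduler of speed $s_0\ge1$ finishes all HI jobs in every run with HI load at most $U$. Suppose also that it finishes all jobs whenever such a run is feasible at unit speed. Then $s_0\ge\sigma(m,U)$.

**Proof.** A *batch* is a set of jobs with a common window and criticality, each with requirement at most a small number $\delta$.

**Step 1: $s_0\ge1+\mu$.** Release a LO batch with window $[0,1]$ and total requirement $m-1$. At any time $t<\mu/s_0$, some job is unfinished. Raise its requirement to $1$. The resulting run is feasible with constant rates, so $\delta+s_0(1-t)\ge1$. Letting $\delta\to0$ and $t\to\mu/s_0$ proves the claim.

**Step 2: the construction.** Suppose $s_0<\sigma(m,U)$, and fix $s$ with $s_0<s<\sigma(m,U)$. Then $s>1+\mu$, and (1) fails at $s$. Define

$$
A=m(s-1)+1,\qquad w_i=\frac{m}{A^{i+1}},\qquad t_i=\frac{1-A^{-i}}{s},\qquad I_i=[t_i,t_i+w_i]
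$$

for $i\ge0$. We have $A>m$ and $A\ge s$. Direct calculation gives

$$
t_{i+1}=t_i+w_i-\frac{w_i}{s},\qquad ms\,t_{i+1}+w_i=m,\qquad \sum_{i\ge0}w_i=\frac1{s-1}. \tag{7}
$$

Since $w_{i+1}\le w_i/s$, the intervals are nested: $I_0\supseteq I_1\supseteq\cdots$. Also $I_0=[0,w_0]$ with $w_0<1$.

Put $T=\max\{1/s,\,1-U/s\}$. We claim that

$$
(m-1)\Bigl(U+\frac1{s-1}\Bigr)>msT.
$$

If $s\ge1+U$, then $msT=m(s-U)$, and the claim is the failure of (1). Otherwise $msT=m$, and the left side exceeds $(m-1)(U+1/U)\ge2(m-1)\ge m$.

By (7), we can therefore choose $K$ such that

$$
(m-1)\Bigl(U+\sum_{i<K}w_i\Bigr)>msT. \tag{8}
$$

Choose $\delta>0$ with $\delta<1-w_0$ and $\delta<(1-s_0/s)\min\{U,w_K\}$. The run consists of:

- a HI batch with window $[0,1]$ and total requirement $(m-1)U$;
- for each $0\le i<K$, a LO batch $B_i$ with window $I_i$ and total requirement $(m-1)w_i$.

We show that the scheduler must finish every batch by time $T$. This contradicts (8), since it executes at most $ms_0T$ units by then.

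**Step 3: the HI batch is finished by $T$.** Otherwise, raise the requirement of one unfinished HI job to $U$. The HI jobs remain feasible at speed $U$ with constant rates. However, the raised job receives at most

$$
\delta+s_0(1-T)\le\delta+\frac{s_0U}{s}<U
$$

units of work, a contradiction.

**Step 4: each $B_i$ is finished by $t_{i+1}\le T$.** Suppose not, and take the least such $i$. Modify the run at time $t_{i+1}$ as follows.

- Cancel the batches $B_j$ with $j>i$.
- Raise the requirement of one unfinished job of $B_i$ to $w_i$.
- Shorten all other unfinished jobs, HI or LO, so that each has a positive remainder and the remainders total at most $m(s-s_0)t_{i+1}$.

By (7), the raised job receives at most $\delta+s_0w_i/s<w_i$ units, so it misses its deadline. The HI load is still at most $U$. It remains to show that the modified run is feasible at unit speed.

Its total requirement is at most

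$$
ms_0t_{i+1}+m(s-s_0)t_{i+1}+w_i=m. \tag{9}
$$

Execute the jobs of $B_i$ at constant rates over $I_i$. This is possible because each needs at most $w_i$, and together they need at most $mw_i$.

For $j<i$, execute $B_j$ at constant rates over $I_j\setminus I_{j+1}$. This set has length $(1-1/A)w_j=(A-1)w_{j+1}$, which is at least $\mu w_j$ and exceeds $\delta$. Both rate constraints therefore hold. The sets used for different LO batches are disjoint and lie in $[0,w_0]$.

Finally, let $h$ be the total HI requirement. If $h\le m\delta$, execute the HI jobs at constant rates over $[w_0,1]$. Otherwise, divide the unused capacity at each instant among the HI jobs in proportion to their requirements, until they finish. Each rate is at most $m\delta/h<1$. By (9), the unused capacity in $[0,1]$ totals at least $h$, so they all finish by time $1$.

Thus the scheduler misses a deadline in a feasible run, a contradiction. ∎

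Theorems 1 and 2 are now proved.

## 7 Scheduling without Processor Sharing

### 7.1 One processor

The scheduler gives each job a priority value $D_J$ at its release. It runs a pending job with the least value at full speed, breaking ties in a fixed order that favors HI jobs. A job is pending during $(r_J,f_J)$, where $f_J$ is the time at which it finishes, is dropped or reaches its deadline.

A *$b$-busy interval* is a connected component of the union of the intervals $(r_J,f_J)$ with $D_J\le b$. Throughout such an interval, the processor runs jobs with $D_J\le b$ that were released at or after its start.

Let $\beta_b(t)$ be the start of the $b$-busy interval containing $t$, or $t$ itself if there is none. This value depends only on jobs released before $t$, and it is nonincreasing in $b$.

**Priorities.** A HI job gets $D_J=d_J$. A LO job gets the largest $b$ such that

$$
b\le g_J(b):=\beta_b(r_J)+s\bigl(d_J-\beta_b(r_J)\bigr).
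$$

The function $g_J$ is nondecreasing, is at least $d_J$, and takes finitely many values. If $b$ satisfies the inequality, then so does $g_J(b)$. Hence the largest such $b$ exists, and

$$
D_J=g_J(D_J)\ge d_J,\qquad g_J(b)\le b\quad\text{for all } b\ge D_J. \tag{10}
$$

**Dropping.** For a set $I$ of instants, let $X_{LO}(I)$ be the work executed so far on LO jobs whose windows lie in $I$. A closed interval $I$ is *tight* if $X_{LO}(I)=|I|$. An unfinished LO job is dropped as soon as its window lies in a tight interval. Thus $X_{LO}(I)\le|I|$ always holds for every interval, and hence for every finite union of intervals.

**Proof of sufficiency in Theorem 3(a).** *HI deadlines.* Suppose a HI job $J$ is unfinished at its deadline $d$. Let $a$ be the start of the $d$-busy interval containing $(r_J,d)$. The processor executes $s(d-a)$ units during $(a,d)$, of which less than $U(d-a)$ are HI work.

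A LO job $J'$ executed during $(a,d)$ has $D_{J'}\le d$ and $\beta_d(r_{J'})=a$. By (10), its window lies in $[a,\,a+(d-a)/s]$. The LO work is therefore at most $\min\{V,1\}(d-a)/s$. This contradicts (2).

*LO service.* At the end of the run, let $X(I)$ be the work executed on all jobs whose windows lie in $I$. We construct a finite union $M$ of closed intervals that contains the window of every unfinished job and satisfies $X(M)\ge|M|$.

Call an unfinished LO job *expired* if it was not dropped. For such a job $J$, let $P_J$ be the $D_J$-busy interval containing $(r_J,d_J)$, and let $a_J$ be its start. By (10), the work executed during $(a_J,d_J)$ is

$$
s(d_J-a_J)=D_J-a_J.
$$

All of it belongs to jobs whose windows lie in $[a_J,D_J]$.

Select an expired job $J$ with the largest $D_J$, and remove all expired jobs $J'$ for which $P_{J'}$ meets $P_J$. Each of them has $P_{J'}\subseteq P_J$, so its window lies in $[a_J,D_J]$. Repeat until no expired job remains. The selected busy intervals are disjoint, so the union $M$ of the selected intervals $[a_J,D_J]$ satisfies $X(M)\ge|M|$.

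Next add to $M$, one at a time, a tight interval $I$ containing the window of each dropped job. The inequality is preserved, because

$$
X(M\cup I)\ge X(M)+X_{LO}(I)-X_{LO}(M\cap I)\ge|M|+|I|-|M\cap I|=|M\cup I|.
$$

A unit-speed schedule executes at most $|M|$ units on jobs whose windows lie in $M$. Our scheduler executes at least $|M|$ units on those jobs and finishes all others. Subtracting the total HI requirement shows that its LO work is at least $\mathrm{OPT}$. ∎

Priorities are fixed, so preemptions occur only at releases. A mandatory part can be treated as a separate HI job with the same window. By (10) and the tie rule, it is executed before the optional part.

### 7.2 Several processors

**Proof of Theorem 3(b).** Write $\sigma=\sigma(m,U)$ and put $k=\lceil(m-1)/(\sigma-1)\rceil$. Since $\sigma\ge1+\mu$, we have $1\le k\le m$. Run CEDF with $s=\sigma+1/m$, $\rho=1$ and $\Lambda=ks$. Every rate is then $0$ or $s$, and at most $k$ processors run LO nodes.

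We have $k(s-1)\ge m-1$, and hence $ks\ge m$, so (3) holds. By (1),

$$
ms-(2m-1)U\ge\frac{m-1}{\sigma-1}+1\ge k,
$$

which gives (4). By Theorem 4, the scheduler is ideal.

The running nodes are obtained by keeping all active HI nodes and the first $k$ active LO nodes, and then taking the first $m$ of these. Deleting a node from the list displaces no other running node. Inserting one displaces at most one. Each node is inserted at most once, which gives the preemption bound. ∎

## 8 Conclusion and Future Work

With two criticality levels, a scheduler that knows no execution times can meet every HI deadline and match the clairvoyant unit-speed LO service on every run whose HI work is feasible. We have determined the exact speed that this requires for every number of processors, and it never exceeds $(3+\sqrt5)/2$.

The results are worst-case bounds, and we have not evaluated the algorithms experimentally. The guarantee concerns total LO work beyond any mandatory parts. It does not cover the number of completed LO jobs or fairness among LO tasks. For $m\ge2$, the lower bound applies only to schedulers without estimates. It remains open how much WCET information can lower the required speed on several processors, and what fraction of the optimal service can be guaranteed there below $\sigma(m,U)$.
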